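# Optimal qudit tomography adapted only to the eigenbasis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several adaptive tomographic methods align a fixed measurement with the estimated eigenbasis of a $d$-level state and make no use of its eigenvalues. The best known guarantee for such a method uses two-level superpositions and tends to twice the Gill–Massar bound on the mean infidelity. We find, in every dimension, the measurement of this kind that is optimal for the worst spectrum. For each $d\ge3$ it projects onto superpositions of one, two and three eigenvectors. All three sizes are necessary, and any use of a larger one is strictly worse. At large $d$ the factor 2 is replaced by an explicit constant $\alpha_*\approx1.792$. We also show that $2d-1$ orthonormal bases ($2d$ for odd $d$) are the fewest that keep the factor finite, and that with $Ld$ bases the best large-$d$ factor is $\alpha_*+\Theta(1/L)$.

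---

*Introduction.—* The cost of characterizing a qudit grows quickly with its dimension $d$. When $N$ copies of a full-rank state are measured one at a time, the mean infidelity is asymptotically at least $(d^2-1)(d+1)/4N$, the Gill–Massar bound [1]. A measurement chosen with no information about the state can miss this bound by an unbounded factor when some eigenvalues are small [2,3]. Adaptive tomography removes the divergence. In its simplest form, a fixed measurement is rotated into the eigenbasis of a preliminary estimate, and the estimated eigenvalues play no role. We call such a measurement *spectrum-blind*. It also serves, without adaptation, for states that are nearly diagonal in a known basis but have unknown populations.

Here we ask which spectrum-blind measurement is the most accurate. For a qubit, three mutually unbiased bases reach the bound [4]. In higher dimensions, measuring the adapted Gell-Mann operators separately loses a factor that grows with $d$ [5]. The high-accuracy quantum tomography (HAQT) of Pereira *et al.* [6] packs their eigenvectors into $M_d=2d-1+[d]$ bases, where $[d]=d\bmod 2$, and loses at most $M_d/(d+1)\to2$. To our knowledge this is the best spectrum-blind guarantee, and its optimality has not been examined. Approximate saturation of the bound for mixed states was studied earlier by Zhu [7]. Li *et al.* [8] report that, for $d\ge3$, the only full-rank state allowing exact saturation is the maximally mixed one. Recent guarantees for state-independent measurements concern pure states or restricted classes of mixed states [9,10].

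We solve the problem exactly, over all single-copy measurements. The worst-case error turns out to be governed by the numbers of levels that the measurement vectors superpose. The proof borrows two tools from probability, the Plackett–Luce random ranking [11] and determinantal measures [12]. We then find how many orthonormal bases are needed to approach the optimum.

*Spectrum-blind quantum tomography.—* Fix a basis $|1\rangle,\dots,|d\rangle$ with $d\ge3$, and let $\rho=\sum_j\lambda_j|j\rangle\langle j|$ with all $\lambda_j>0$. For a POVM $\mathcal M=\{E_\xi\}$, the classical and quantum Fisher information in a Hermitian direction $X$ are

$$
\mathcal I(X)=\sum_\xi\frac{[\mathrm{Tr}(XE_\xi)]^2}{\mathrm{Tr}(\rho E_\xi)},\qquad 
\mathcal J(X)=\sum_{j,k}\frac{2|X_{jk}|^2}{\lambda_j+\lambda_k}. \tag{1}
$$

For continuous outcomes, sums over $\xi$ become integrals throughout. As in Ref. [6], our figure of merit is $\mathcal E(\mathcal M,\rho)=\mathrm{Tr}(\mathcal J\mathcal I^{-1})$, computed on all $d^2-1$ traceless directions and infinite if $\mathcal I$ is singular. An efficient estimator has mean infidelity $\mathcal E(\mathcal M,\rho)/4N$ to leading order as $N\to\infty$ at fixed $\rho$. The Gill–Massar bound reads $\mathcal E\ge\mathcal E_{\rm GM}=(d^2-1)(d+1)$. A spectrum-blind measurement must serve every $\lambda$, so we study

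$$
\mathcal E(\mathcal M)=\sup_\lambda\mathcal E(\mathcal M,\rho),\qquad \mathcal E_d=\inf_{\mathcal M}\mathcal E(\mathcal M). \tag{2}
$$

Refining a POVM cannot decrease $\mathcal I$, so we take $E_\xi=|v_\xi\rangle\langle v_\xi|$.

It is convenient to include the direction $X=\rho$. For both forms in Eq. (1), it has norm one and is orthogonal to the traceless matrices. A $\mathcal J$-orthonormal basis of all Hermitian matrices is

$$
\sqrt{\lambda_j}\,|j\rangle\langle j|,\qquad \tfrac12\sqrt{\lambda_j+\lambda_k}\;\sigma^{x}_{jk},\qquad \tfrac12\sqrt{\lambda_j+\lambda_k}\;\sigma^{y}_{jk}\qquad(j<k),
$$

where $\sigma^{x,y}_{jk}$ are Pauli operators on the levels $j,k$. We call the first elements populations and the others coherences. If $G$ is the matrix of $\mathcal I$ in this basis, then $\mathcal E(\mathcal M,\rho)=\mathrm{Tr}\,G^{-1}-1$.

Let $x_{\xi j}=|\langle j|v_\xi\rangle|^2$, and let $S_\xi=\{j:x_{\xi j}>0\}$ be the support of $v_\xi$. The *size distribution* of $\mathcal M$ is the probability vector

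$$
\pi_s=\frac1d\sum_{\xi:\,|S_\xi|=s}\langle v_\xi|v_\xi\rangle,\qquad s=1,\dots,d.
$$

From it we form

$$
a_n=\sum_{s\ge2}\pi_s\frac{\binom{n-1}{s-2}}{\binom{d-1}{s-1}},\qquad 
b_n=\sum_{s\ge1}\pi_s\frac{\binom{n}{s-1}}{\binom{d-1}{s-1}}=\pi_1+a_1+\dots+a_n, \tag{3}
$$

so that $b_{d-1}=1$. With the convention $1/0=\infty$, set

$$
\Phi_d(\pi)=\sum_{n=1}^{d-1}\frac{4n}{a_n}+\sum_{n=0}^{d-2}\frac1{b_n}. \tag{4}
$$

We will show that $\Phi_d(\pi)$ is exactly the least value of $\mathcal E(\mathcal M)$ among measurements with size distribution $\pi$.

We begin with the lower bound. Define

$$
K_{jk}=\sum_\xi x_{\xi j}\,\frac{\lambda_kx_{\xi k}}{\sum_l\lambda_lx_{\xi l}}.
$$

The diagonal entry of $G$ for population $j$ is $K_{jj}$. The two diagonal entries for the coherences of $j,k$ add up to $K_{jk}+K_{kj}$. Since $(G^{-1})_{ii}\ge1/G_{ii}$ and $1/u+1/v\ge4/(u+v)$,

$$
\mathcal E(\mathcal M,\rho)\ge\sum_{j<k}\frac4{K_{jk}+K_{kj}}+\sum_j\frac1{K_{jj}}-1.
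$$

A *ranking* $h$ assigns the heights $0,\dots,d-1$ bijectively to the levels. Write $\mathrm{top}(S)$ for the highest level of a set $S$. If $\lambda_j\propto R^{h(j)}$ and $R\to\infty$, then $K_{jk}$ tends to

$$
K^h_{jk}=\sum_\xi x_{\xi j}\,\mathbf 1[\mathrm{top}(S_\xi)=k].
$$

This vanishes when $h(j)>h(k)$, and it equals 1 when $j=k$ is the highest level. Hence, for every ranking,

$$
\mathcal E(\mathcal M)\ge\sum_{h(j)<h(k)}\frac4{K^h_{jk}}+\sum_{h(k)<d-1}\frac1{K^h_{kk}}. \tag{5}
$$

Now choose $h$ uniformly at random, and let $j,k$ be the levels at given heights $i\le n$. A given member of a support of size $s$ has height $i$ with probability $1/d$. Conditionally on this, the top of the support has height $n$ with probability $\binom{n-1}{s-2}/\binom{d-1}{s-1}$ if $i<n$, and $\binom{n}{s-1}/\binom{d-1}{s-1}$ if $i=n$. The mean of $K^h_{jk}$ is therefore $a_n$ in the first case and $b_n$ in the second. Jensen's inequality, applied to Eq. (5) for each pair of heights, gives

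$$
\mathcal E(\mathcal M)\ge\Phi_d(\pi). \tag{6}
$$

Next we build a measurement that reaches this value. For a set $S$ of $s$ levels, let $\mathcal M_S$ consist of the operators

$$
3^{-s}|\omega\rangle\langle\omega|,\qquad|\omega\rangle=\sum_{j\in S}\omega_j|j\rangle,
$$

where each $\omega_j$ runs over the cube roots of unity. These operators sum to the projector onto $S$. The average of $\bar\omega_j\omega_k\bar\omega_l\omega_m$ vanishes unless $\{j,l\}=\{k,m\}$ as multisets. With $\lambda_S=\sum_{j\in S}\lambda_j$, their contribution to $\mathcal I$ is thus

$$
\mathcal I_S(X)=\frac1{\lambda_S}\Big[\Big(\sum_{j\in S}X_{jj}\Big)^2+\sum_{j\ne k\in S}|X_{jk}|^2\Big]. \tag{7}
$$

Combining the $\mathcal M_S$ with weights $w_S\ge0$ gives a POVM whenever $\sum_{S\ni j}w_S=1$ for all $j$. By Eq. (7), its matrix $G$ is block diagonal. Both coherences of $j,k$ are eigenvectors with eigenvalue $g_{jk}$, and the populations form a block $G^D$, where

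$$
2g_{jk}=\sum_{S\ni j,k}w_S\frac{\lambda_j+\lambda_k}{\lambda_S},\qquad G^D=\sum_Sw_S\,u_Su_S^T. \tag{8}
$$

Here $u_S\in\mathbb R^d$ is the unit vector with entries $\sqrt{\lambda_j/\lambda_S}$ on $S$ and zero elsewhere. Let $\mathcal M_\pi$ be the choice $w_S=\pi_{|S|}/\binom{d-1}{|S|-1}$, which has size distribution $\pi$. We bound its two blocks for an arbitrary spectrum.

For the coherences, give level $j$ an independent exponential clock of rate $\lambda_j$, and rank the levels so that earlier clocks are higher [11]. Then $j\in S$ is the top of $S$ with probability $\lambda_j/\lambda_S$. For any weights,

$$
2g_{jk}=\mathbb E\sum_{S\ni j,k}w_S\,\mathbf 1[\mathrm{top}(S)\in\{j,k\}]. \tag{9}
$$

For $\mathcal M_\pi$, the sum under the expectation equals $a_n$ with $n=\max\{h(j),h(k)\}$. Every ranking has exactly $n$ pairs with this maximum. Jensen's inequality then gives

$$
\sum_{j<k}\frac2{g_{jk}}\le\sum_{n=1}^{d-1}\frac{4n}{a_n}. \tag{10}
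$$

For the populations, let $V$ be a real $d\times r$ matrix with orthonormal columns, and let $V_S$ consist of its rows in $S$. The eigenvalues of $V_S^TV_S$ lie in $[0,1]$, so

$$
\|V^Tu_S\|^2\le\|V_S^TV_S\|\le1-\det(1-V_S^TV_S)=\sum_{|T|=r,\;T\cap S\ne\emptyset}(\det V_T)^2.
$$

The equality is the Cauchy–Binet formula, applied to $V^TV=1$ and to $V_{S^c}^TV_{S^c}=1-V_S^TV_S$. The numbers $(\det V_T)^2$ sum to one and form the determinantal measure of $V$ [12].

By symmetry, $\sum_{S:\,S\cap T\ne\emptyset}w_S$ is the same for all sets $T$ of size $r$. To evaluate it, take $T$ to be the $r$ highest levels of some ranking. The sets whose top has height $n$ have total weight $b_n$, and so

$$
\mathrm{Tr}(V^TG^DV)\le b_{d-1}+\dots+b_{d-r},
$$

with equality for $r=d$. Choosing the columns of $V$ to be leading eigenvectors shows that the spectrum of $G^D$ is majorized by $(b_{d-1},\dots,b_0)$. Convexity of $1/x$ then yields [13]

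$$
\mathrm{Tr}\,(G^D)^{-1}-1\le\sum_{n=0}^{d-2}\frac1{b_n}. \tag{11}
$$

Equations (6), (10) and (11) prove that $\mathcal E(\mathcal M_\pi)=\Phi_d(\pi)$.

It remains to minimize $\Phi_d$. The first sum in Eq. (4) favors the concave profile $a_n\propto\sqrt n$. Pairs contribute a constant to $a_n$ and triples a linear term, while larger supports bend the profile the wrong way. In Sec. S1 of the Supplemental Material we prove that the minimizer is unique and is positive exactly on $s=1,2,3$. On such distributions,

$$
(d-1)\,a_n=\pi_2+2\pi_3\,\frac{n-1}{d-2}.
$$

The large-$d$ behavior is then described by

$$
\alpha(t)=\int_0^1\frac{4y\,dy}{1-t+2ty}=\frac2t\Big(1-\frac{1-t}{t}\,\mathrm{artanh}\,t\Big).
$$

This function is strictly convex on $[0,1]$, with $\alpha(0)=\alpha(1)=2$. Thus pairs alone and triples alone both give the factor 2, and a mixture does better. The minimum $\alpha_*=\alpha(t_*)$ is determined by

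$$
\mathrm{artanh}\,t_*=\frac{t_*(2+t_*)}{(2-t_*)(1+t_*)},\qquad \alpha_*=\frac4{(2-t_*)(1+t_*)}, \tag{12}
$$

which gives $t_*\approx0.635$ and $\alpha_*\approx1.792$.

To compare $\Phi_d$ with the integral, put $t=\pi_3$ and $y_n=n/(d-1)$. Then $(d-1)a_n\le1-t+2ty_n$. Since the integrand is nondecreasing in $y$, we get $\Phi_d\ge(d-1)^3\alpha(t)\ge(d-1)^3\alpha_*$. Conversely, take $\pi_1=1/d$ and $\pi_2:\pi_3=(1-t_*):t_*$. The second sum in Eq. (4) is then at most $d^2$, and the first is a Riemann sum equal to $\alpha_*d^3+O(d^2)$. This establishes our main result.

**Theorem 1.** *For every $d\ge3$,*

$$
\mathcal E_d=\min_{\pi_1+\pi_2+\pi_3=1}\Phi_d(\pi_1,\pi_2,\pi_3,0,\dots,0),
$$

*and this value is attained by $\mathcal M_\pi$ for the minimizing probability vector $\pi$. Every optimal rank-one POVM has this size distribution. In particular, it contains vectors supported on one, two and three levels, and on no larger set. Moreover, $\mathcal E_d/\mathcal E_{\rm GM}=\alpha_*+O(1/d)$.*

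*Implementation.—* For a pair $S$, Eq. (7) also results from measuring $\sigma^x_{jk}$ or $\sigma^y_{jk}$ with equal probability, as HAQT does. For a triple, the vectors $|\omega\rangle$ define nine rays, which form three mutually unbiased qutrit bases [14]. Each partition of the levels into singles, pairs and triples can therefore be measured with orthonormal bases and no ancilla. When $6$ divides $d$, mixing uniformly random partitions into singles, into pairs and into triples attains $\mathcal E_d$ exactly.

That mixture contains many bases, but a number linear in $d$ comes arbitrarily close. Let $q$ be a multiple of 3, and let $m$ be the largest integer not exceeding $d/q$ that is coprime to $q!$. Label $qm=d-O_q(1)$ of the levels by $\{0,\dots,q-1\}\times\mathbb Z_m$, and consider the lines

$$
\{(i,\,x+iu):0\le i<q\},\qquad x,u\in\mathbb Z_m.
$$

These form a standard transversal design. The lines of each slope $u$ partition the labeled levels, and two points with different first coordinates lie on exactly one line. (Block designs have also been used for informational completeness in pure-state tomography [15].)

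By Baranyai's theorem [16], the triples of $\{0,\dots,q-1\}$ split into $\binom{q-1}2$ partitions of that set. For each slope and each of these partitions, cut all lines of that slope into triples and form the three corresponding bases. Unlabeled levels are measured singly. Give these bases equal weights totaling $t_*$, and give the HAQT bases equal weights totaling $1-t_*$. This uses at most $(2+3q/2)d$ bases.

Each pair now has $w_S\ge(1-t_*)/d$, and each collinear triple has $w_S=t_*/[m\binom{q-1}2]\ge2t_*/(qd)$. Apply Eq. (9) and Jensen's inequality within one line, with heights counted inside that line. Its pairs contribute to $\mathrm{Tr}\,G^{-1}$ at most

$$
d\sum_{n=1}^{q-1}\frac{4n}{1-t_*+2t_*(n-1)/q}=dq^2\,[\alpha_*+O(1/q)].
$$

There are $m^2\le d^2/q^2$ lines. At most $d^2/(2q)+O_q(d)$ pairs lie on no line, and each contributes at most $4d/(1-t_*)$. The single levels give $G^D\ge(1-t_*)/(2d)$, so the populations contribute $O(d^2)$. Altogether,

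$$
\mathcal E(\mathcal M)\le[\alpha_*+O(1/q)]\,d^3+O_q(d^2). \tag{13}
$$

Given a budget of $Ld$ bases, take the largest admissible $q$ with $2+3q/2\le L$, or use HAQT alone if $2\le L<13/2$. This proves the upper bound in the next theorem. The lower bounds are proved in Secs. S2 and S3.

**Theorem 2.** *Consider mixtures of orthonormal bases with arbitrary weights.*

*(a) For $d\ge3$, every mixture of fewer than $M_d$ bases has $\mathcal E(\mathcal M)=\infty$.*

*(b) There are absolute constants $c,C>0$ such that, for each $L\ge2$ and all sufficiently large $d$, the infimum over mixtures of at most $Ld$ bases satisfies*

$$
\alpha_*+\frac cL\le\inf_{\mathcal M}\frac{\mathcal E(\mathcal M)}{\mathcal E_{\rm GM}}\le\alpha_*+\frac CL.
$$

*Results.—* HAQT has the same Fisher information as $\mathcal M_\pi$ with $\pi_1=(1+[d])/M_d$ and $\pi_2=1-\pi_1$. Its exact worst-case error is therefore

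$$
\mathcal E(\mathrm{HAQT})=M_d\Big[d(d-1)+\sum_{n=0}^{d-2}\frac1{2n+1+[d]}\Big].
$$

By Theorem 2(a), no spectrum-blind scheme with bounded error uses fewer bases. By Theorem 1, its accuracy can be improved in every dimension $d\ge3$.

For a qutrit, minimizing Eq. (4) at fixed $b_1$ leaves $10/b_1+8/(1-b_1)$. Hence $\mathcal E_3=18+8\sqrt5$, attained at $\pi\approx(0.176,0.704,0.120)$.

For $d=10$, the dimension of the experiment in Ref. [6], the weights $\pi=(0.03,0.51,0.46)$ give $\Phi_{10}\approx1605.5$, against $1749.5$ for HAQT. They are realized by mixing random partitions into ten singles, into five pairs, and into two triples and two pairs. The table compares the worst-case ratios $\mathcal E/\mathcal E_{\rm GM}$.

| $d$ | Guarantee of Ref. [6] | HAQT, exact | Optimum |
|---|---|---|---|
| 3 | 1.500 | 1.266 | 1.122 |
| 10 | 1.727 | 1.607 | $\le1.475$ |
| $\infty$ | 2 | 2 | 1.792 |

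The derivations of Eqs. (6), (10) and (11) use only that $1/x$ is convex and decreasing. For any such function $f$, the inequality $\mathrm{Tr}f(G)\ge\sum_if(G_{ii})$ starts the same argument, which gives

$$
\inf_{\mathcal M}\sup_\lambda\mathrm{Tr}f(G)=\inf_\pi\Big[\sum_{n=1}^{d-1}2n\,f(a_n/2)+\sum_{n=0}^{d-1}f(b_n)\Big].
$$

The choice $f=-\ln$ measures the volume of the error ellipsoid. The first sum is then smallest for $a_n\propto n$, that is, for $\pi_2:\pi_3=2:(d-2)$. With $\pi_1=1/d$, the second sum is only $O(d\ln d)$. The optimal worst-case geometric mean of the eigenvalues of $G^{-1}$ is thus $(\sqrt e+o(1))d$, reached almost entirely with triples. For HAQT it is $(2+o(1))d$.

*Conclusions.—* We have determined the best worst-case asymptotic accuracy of single-copy tomography when the measurement is adapted to the eigenbasis alone. The two-level bases of HAQT are as few as possible, but their factor 2 is not optimal. Three-level interference lowers it to $\alpha_*\approx1.792$, and neither larger superpositions nor ancillas lower this limit further. Coming within a small $\epsilon$ of it takes $\Theta(d/\epsilon)$ bases. These statements concern the leading order in $1/N$, and the lower bounds do not cover measurements that use the eigenvalues. The best accuracy available when only their order is known remains open.

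---

## Supplemental Material

### S1. The optimal size distribution

The function $\Phi_d$ is convex on the probability simplex, and it is finite exactly when $\pi_1,\pi_2>0$. It is strictly convex there, because $b_0,\dots,b_{d-2}$ determine $\pi$. Its minimizer is therefore unique.

Let $\pi$ minimize $\Phi_d$ among distributions supported on $\{1,2,3\}$. We show that $\pi_3>0$ and that $\pi$ is the global minimizer. Write $a_n=\gamma+\beta n$, where $\beta=\pi_3/\binom{d-1}2\ge0$ and $\gamma+\beta=a_1>0$. For $0\le n\le d-1$, define

$$
\psi_n=\frac{4n}{a_n^2}+\sum_{i=n}^{d-2}\frac1{b_i^2},\qquad\varphi_n=\psi_n-\psi_0,
$$

where the first term is absent for $n=0$. Differentiating Eq. (4) gives, for $s\ge2$,

$$
\frac{\partial\Phi_d}{\partial\pi_1}-\frac{\partial\Phi_d}{\partial\pi_s}=\binom{d-1}{s-1}^{-1}\sum_{n=1}^{d-1}\binom{n-1}{s-2}\varphi_n.
$$

Optimality on $\{1,2,3\}$ thus implies

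$$
\sum_{n=1}^{d-1}\varphi_n=0,\qquad\sum_{n=1}^{d-1}n\,\varphi_n\le0. \tag{14}
$$

*Triples are needed.* Suppose $\beta=0$. Then $\varphi_{n+1}-\varphi_n=4/\gamma^2-1/b_n^2$ is strictly increasing, so $\varphi$ is strictly convex. Since $\varphi_0=0$ and $\sum\varphi_n=0$, the set where $\varphi_n>0$ is a nonempty final segment $n\ge n_1$. It follows that $\sum(n-n_1+\frac12)\varphi_n>0$, contradicting Eq. (14). Hence $\beta>0$.

*The set where $\varphi_n>0$ is an interval.* Put $z_n=a_na_{n+1}$. For $n\ge1$, and also for $n=0$ when $a_0=\gamma>0$,

$$
\varphi_{n+1}-\varphi_n=\frac{4[\gamma^2-\beta^2n(n+1)]}{z_n^2}-\frac1{b_n^2}.
$$

We claim that the indices with a positive increment are consecutive. If $\gamma\le0$, then $|\gamma|<\beta$, and only $n=0$ can qualify. If $\gamma>0$, the increment is positive exactly when

$$
F_n=[\gamma^2-\beta^2n(n+1)]\,(b_n/z_n)^2>\tfrac14.
$$

The sequence $z_n$ is positive and increasing, with $z_n-z_{n-1}=2\beta a_n$. Hence $2\beta b_n=z_n-\zeta$ for a constant $\zeta$. Also $4z_n+\beta^2=(a_n+a_{n+1})^2$. It follows that $F_n=F(z_n)$, where

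$$
F(z)=\Big(\gamma\sqrt{4z+\beta^2}-z\Big)\Big(\frac{1-\zeta/z}{2\beta}\Big)^2.
$$

If $\zeta\le0$, then $b_n/z_n$ is nonincreasing and $\gamma^2-\beta^2n(n+1)$ is decreasing. So $F_n$ decreases while it is positive, and never becomes positive again. If $\zeta>0$, both expressions in parentheses are concave in $z$. Then $F$ is log-concave on the interval where both are positive, and this interval contains every $z_n$ with $F_n>0$. The claim holds in both cases.

Starting from $\varphi_0=0$, the sequence $\varphi$ is therefore nonincreasing, then increasing, then nonincreasing, with some pieces possibly empty. The set where it is positive is an interval.

*Larger supports do not help.* If that interval is empty, then $\varphi\equiv0$ by Eq. (14), and all partial derivatives of $\Phi_d$ agree. Otherwise call it $[n_1,n_2]$. For $s\ge4$, the sequence $p(n)=\binom{n-1}{s-2}$ is convex and nondecreasing on $n\ge1$. Let $\ell$ be the affine function that agrees with $p$ at $n_1$ and at $\max\{n_2,n_1+1\}$. Its slope is nonnegative, and $[p(n)-\ell(n)]\varphi_n\le0$ for all $n\ge1$. By Eq. (14),

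$$
\sum_np(n)\varphi_n\le\sum_n\ell(n)\varphi_n\le0.
$$

Thus $\partial\Phi_d/\partial\pi_s\ge\partial\Phi_d/\partial\pi_1$ for all $s$, with equality on the support of $\pi$. By convexity, $\pi$ is the global minimizer. ∎

### S2. Proof of Theorem 2(a)

Let $\mathcal M$ be a mixture of $B$ bases with $\mathcal E(\mathcal M)<\infty$. Fix two levels $j,k$, and take $\lambda_j=\lambda_k=\delta\to0$ with the other eigenvalues equal. For $X$ supported on $\{j,k\}$ we have $\mathcal J(X)=\mathrm{Tr}X^2/\delta$. Vectors whose support is not contained in $\{j,k\}$ contribute only $O(1)$ to $\mathcal I(X)$. The least eigenvalue of $G$ stays bounded away from zero. Hence the projectors onto the vectors supported within $\{j,k\}$ must span all four dimensions of the Hermitian matrices on these levels.

Orthogonal qubit projectors have opposite off-diagonal entries, so one basis supplies at most one off-diagonal direction. Each pair is therefore the exact support of a vector in at least two bases. Within one basis, distinct two-element supports are disjoint, because vectors sharing exactly one level are not orthogonal. Consequently

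$$
B\lfloor d/2\rfloor\ge d(d-1).
$$

This gives $B\ge2d$ for odd $d$ and $B\ge2d-2$ for even $d$.

Suppose $d$ is even and $B=2d-2$. Then each pair occurs in exactly two bases, and the two-element supports of each basis cover all levels. In particular, no basis contains a vector $|j\rangle$. The projectors supported within $\{j,k\}$ then come from two qubit bases and span at most three dimensions, a contradiction. Hence $B\ge M_d$. ∎

### S3. The lower bound in Theorem 2(b)

We use only that $\mathcal M$ has at most $Ld^2$ rank-one elements, and we may assume $\mathcal E(\mathcal M)<\infty$. Below, $c_1,c_2,c_3$ are positive absolute constants. Put $g(y)=1-t_*+2t_*y$ and

$$
\mu_s=4(s-1)\int_0^1\frac{y^{s-1}}{g(y)^2}\,dy.
$$

Then $\mu_1=0$. The identities $\alpha'(t_*)=\mu_2-\mu_3=0$ and $(1-t_*)\mu_2+t_*\mu_3=\alpha_*$ give $\mu_2=\mu_3=\alpha_*$.

It follows that $4y/g(y)^2-\alpha_*$ is orthogonal on $[0,1]$ to all affine functions. It has the sign of a concave quadratic, so it is positive exactly on an interval. Subtracting from $y^{s-2}$ its chord over that interval, as in Sec. S1, shows that $\mu_s<\alpha_*$ for $s\ge4$. Moreover, $\mu_s\to4/(1+t_*)^2<\alpha_*$. So there is a $\kappa>0$ with $\mu_s\le\alpha_*-\kappa$ for all $s\ge4$.

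Rank the levels by independent uniform variables $y_1,\dots,y_d\in[0,1]$. For an ordered pair $(j,k)$, write $Y=d\,K^h_{jk}$ and $g=g(y_k)$, and define

$$
\langle Z\rangle=d^{-2}\sum_{j\ne k}\mathbb E\big[\mathbf 1(y_j<y_k)\,Z_{jk}\big].
$$

Equation (5) gives

$$
\frac{\mathcal E(\mathcal M)}{d^3}\ge\Big\langle\frac4Y\Big\rangle=\Big\langle\frac8g\Big\rangle-\Big\langle\frac{4Y}{g^2}\Big\rangle+\Big\langle\frac{4(Y-g)^2}{Yg^2}\Big\rangle.
$$

The first average on the right is $2\alpha_*(1-1/d)$. The second is $\sum_s\pi_s\mu_s$. Indeed, for a given member of a support of size $s$, the largest variable of the other members has density $(s-1)y^{s-2}$, and the given member lies below it with probability $y$. The third average is at least $\langle|Y-g|\rangle^2$ by the Cauchy–Schwarz inequality, since $g\le2$ and $\langle Y\rangle\le1$. Therefore

$$
\eta:=\frac{\mathcal E(\mathcal M)}{d^3}-\alpha_*+\frac{2\alpha_*}d\ \ge\ \kappa\sum_{s\ge4}\pi_s+\langle|Y-g|\rangle^2.
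$$

Let $Y'$ be the part of $Y$ that comes from supports of size two or three. Since $\langle Y-Y'\rangle\le\sum_{s\ge4}\pi_s$,

$$
\langle|Y'-g|\rangle\le\sqrt\eta+\eta/\kappa. \tag{15}
$$

We now show that having few triples forces $Y'$ away from $g$. Fix $(j,k)$ and condition on $y_j<y_k=y$. Then

$$
Y'=\tau_0+\sum_l\tau_l\,\mathbf 1(y_l<y),
$$

with fixed nonnegative coefficients. The sum runs over the $n_{jk}$ levels $l$ for which $\{j,k,l\}$ is a support. Put $W=\sum_l\tau_l$, and let $\Delta(y)$ be the conditional mean of $|Y'-g|$.

If $W<t_*$, Jensen's inequality bounds $\Delta(y)$ below by $|\tau_0+Wy-g(y)|$. This is the modulus of an affine function whose slope exceeds $t_*$ in absolute value.

If $W\ge t_*$, compare $Y'$ with a conditionally independent copy. The difference of two copies of $\mathbf 1(y_l<y)$ is a random sign $\varepsilon_l$ times an independent Bernoulli variable of mean $2y(1-y)$. Use Jensen's inequality on these Bernoulli variables, and then Khintchine's inequality $\mathbb E|\sum_l\varepsilon_l\tau_l|\ge(\frac12\sum_l\tau_l^2)^{1/2}$ [17]. This gives

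$$
\Delta(y)\ge y(1-y)\,\mathbb E\Big|\sum_l\varepsilon_l\tau_l\Big|\ge\frac{y(1-y)\,t_*}{\sqrt{2n_{jk}}}.
$$

In both cases $\int_0^1y\,\Delta(y)\,dy\ge c_1/\sqrt{1+n_{jk}}$. There are at most $Ld^2$ supports, so $\sum_{j\ne k}n_{jk}\le6Ld^2$. Averaging over pairs and using convexity gives $\langle|Y'-g|\rangle\ge c_2/\sqrt L$. Equation (15) then forces $\eta\ge c_3/L$, that is,

$$
\mathcal E(\mathcal M)\ge(\alpha_*+c_3/L)\,d^3-2\alpha_*d^2.
$$

Dividing by $\mathcal E_{\rm GM}=d^3+O(d^2)$ completes the proof. ∎
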